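\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Null}{\operatorname{Null}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\title{A Short Proof of the Intrinsic Learning Rate for Local EGOP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local EGOP learning shapes a kernel smoother by repeatedly inverting a localized expected gradient outer product. Kokot, Hemmady, Thiyageswaran and Meila state that its oracle version has mean squared error $O(n^{-4/(2d+5)})$ when the regression function factors through projection onto a $d$-dimensional manifold. We give a short, self-contained proof, which also yields the faster rate $O(n^{-2/(d+2)})$. The proof is a single induction comparing the kernel covariances with an operator Sinkhorn iteration, and it does not need that iteration to converge. One clause of the original theorem, on second order anisotropy, is false as printed. We give counterexamples and prove a corrected version.
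\end{abstract}

\section{Problem and approach}\label{sec:intro}

Features in $\R^D$ may fill a tube around a $d$-dimensional manifold $\M$ while the regression function $f$ depends only on the nearest point of $\M$. \citet{kokot} call this the \emph{supervised noisy manifold hypothesis (SNMH)}. To estimate $f$ at a point $x^*$ without knowing $\M$, they propose \emph{Local EGOP learning}. The method maintains a Gaussian kernel $\mu_t=N(x^*,\Sigma_t)$ and updates $\Sigma_t$ by inverting the expected gradient outer product (EGOP) $\int\nabla f\nabla f^T\,d\mu_t$.

Let $g=\nabla f(x^*)$, $H=\nabla^2f(x^*)$ and $\Null=\ker H$. The main result of that paper, its Theorem 3, assumes $\rank H=2d$ and geometrically decaying bandwidths $h_t$. It makes four assertions:
\begin{enumerate}\itemsep0em
\item[(A)] $g^T\Sigma_tg=\Theta(h_t)$;
\item[(B)] $v^T\Sigma_tv=\Theta(1)$ for nonzero $v\in\Null$;
\item[(C)] $\eta^T\Sigma_t\eta=\Theta(\sqrt{h_t})$ for nonzero $\eta\in\Null^\perp\cap\, g^\perp$;
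\item[(D)] after $t_n=\Theta(\log n)$ steps, the kernel smoother has mean squared error $O(n^{-4/(2d+5)})$.
\end{enumerate}
\citet{wu26} observed that the published proof inverts a matrix which these hypotheses force to be singular. We know of no other proof.

We begin by splitting $\R^D$ differently. The subspace $K=H^{-1}(\R g)$ has one more dimension than $\Null$, and the gradient keeps its direction along it. On the space $E$ orthogonal to $g$ and $K$, the Hessian is nondegenerate. We then write down a reference sequence of covariances and show by induction that $\Sigma_t$ stays within a constant factor of it. The argument gives:
\begin{enumerate}\itemsep0em
\item Assertions (A), (B) and (D), with a factor of two in the printed $t_n$ corrected, and the faster rate $n^{-2/(d+2)}$ (Theorem \ref{thm:main}).
\item Two counterexamples to (C), and a corrected version of it (Examples \ref{ex:w} and \ref{ex:drift}, Theorem \ref{thm:main}).
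\item The companion result for invertible Hessians, under a necessary extra condition (Example \ref{ex:full}).
\end{enumerate}

\section{Background and Related Work}\label{sec:related}

Adapting a kernel to estimated gradients is the basis of structural adaptation \citep{hristache}, kernel steering \citep{takeda} and recursive feature machines \citep{rfm}. \citet{wu24} study regression through projection onto a curve. \citet{wu26} treat general $d$ with a different, fully empirical estimator. For responses with at least $d$ components they obtain the rate $n^{-4/(d+4)}$ up to logarithms. They also report that the covariance scaling in Theorem 2 of \citet{kokot}, the invertible Hessian case, fails under its stated hypotheses.

The original argument expands $\Sigma_t$ in nested Schur complements. It then shows that a normalized recurrence converges, using LaSalle's invariance principle and the theory of asymptotically autonomous systems. We need none of these steps, nor the moving frames or the Poincar\'e and Bernstein inequalities used there. We do borrow three ideas from it: expanding $f$ about every point of a flat subspace, normalizing by $\sqrt{h_t}$, and accumulating summable errors in the metric of \citet{thompson}.

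Our reference sequence is the operator Sinkhorn iteration of \citet{gurvits}, with momentum. We bound its determinant by the matching argument of \citet{lsw}, which \citet[Section 3.1]{ggow} apply to operators. We bound its drift by the penalization of \citet{ekeland}. Lemma \ref{lem:geom} is an instance of the classical fact that a hypersurface with degenerate Gauss map has constant normal along affine leaves \citep{dg}, and Lemma \ref{lem:mse} is a standard computation \citep[Chapter 5]{gkkw}. We prove each of these in the form we use. Beyond calculus, linear algebra and elementary probability, we quote only the tubular neighborhood theorem and Hall's marriage theorem.

\section{The Local EGOP Algorithm}\label{sec:algo}

The theorem concerns the oracle form of the algorithm, in which EGOPs are computed exactly. Translate so that $x^*=0$. Fix $r\in(0,1)$, a momentum $\beta\in(0,1]$, a scale $\alpha>0$ and a covariance cap $\zeta>0$. Put $\sqrt{h_t}=\alpha r^t$, $\Sigma_0=\alpha I$, $\mu_t=N(0,\Sigma_t)$ and
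\begin{equation}\label{eq:rec}
L_t=\int\nabla f\nabla f^T\,d\mu_t,\qquad M_t=\beta L_t+(1-\beta)L_{t-1},\qquad \Sigma_{t+1}^{-1}=\max\{M_t/h_{t+1},\,1/\zeta\}.
\end{equation}
The maximum acts on eigenvalues, so $\Sigma_{t+1}$ is $h_{t+1}M_t^{-1}$ with its spectrum trimmed at $\zeta$. As in \citet{kokot}, the first two steps have no momentum: $M_0=L_0$ and $M_1=L_1$.\footnote{Their formula for $\Sigma_2$ reuses the first bandwidth. This amounts to $M_1=r^2L_1$, and changes only constants in the step $t=2$ of our induction.} From \eqref{eq:rec},
\begin{equation}\label{eq:cap}
0\preceq\Sigma_{t+1}^{-1}-M_t/h_{t+1}\preceq I/\zeta,\qquad \Sigma_{t+1}^{-1}\succeq\tfrac12\,(M_t/h_{t+1}+I/\zeta).
\end{equation}
Also as in that paper, data outside a fixed closed ball $B$ about $0$ are discarded. The estimate is
\[
\hat f_t=\frac{\sum_ik_t(X_i)Y_i}{\sum_ik_t(X_i)},\qquad k_t(x)=\mathbf 1_B(x)\exp\Big(-\frac{x^TM_tx}{2h_{t+1}}\Big),
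\]
with any fixed value if $B$ contains no data.

\section{Theoretical analysis}\label{sec:theory}

Section \ref{sec:mse} reduces the error to two functionals of $\mu_t$. Section \ref{sec:scaling} constructs the reference sequence, and Section \ref{sec:rate} compares it with $\Sigma_t$. The proofs are in Appendix \ref{app:proofs}.

\subsection{Assumptions and Notation}

We observe $Y_i=f(X_i)+\varepsilon_i$ for $i\le n$. The $X_i$ are iid with a bounded density that is continuous and positive at $0$. (Positivity is left implicit in the original.) The errors are iid, independent of the features, and centered with variance $\sigma^2<\infty$. The manifold $\M$ is smooth, with nearest point projection $\pi$, and $\T,\N$ are its tangent and normal spaces at $\pi(0)$. An open ball $B'\supset B$ about $0$ lies within the reach of $\M$, and on it $f=f\circ\pi$ is $C^4$. We assume $g\ne0$ and $\rank H=2d\le D$. Subtracting a constant, we take $f(0)=0$.

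Let $u=g/\|g\|$. For a subspace $V$, we write $\pi_V$ for the orthogonal projection and $A_V=\pi_VA\pi_V$. Inverses and determinants of such blocks are taken on $V$. For matrices, $\asymp$ refers to the Loewner order. The Thompson distance $d_T(A,A')$ is the least $\lambda$ with $e^{-\lambda}A\preceq A'\preceq e^\lambda A$. By definition, it is unchanged by inversion and congruence and is not increased by order-preserving linear maps. The distance between two sums is at most the largest distance between corresponding terms.

Implied constants never depend on $t$ or $n$. In Lemmas \ref{lem:sink} and \ref{lem:taylor} and Proposition \ref{prop:track}, they are also independent of $\alpha$ and $\zeta$. We write $O^*(a)$ for a function of $\xi$ bounded by $O(a)(1+\|\xi\|)^{O(1)}$.

\subsection{Bias and Variance Control}\label{sec:mse}

The error is small if $f$ is small on the kernel's ellipsoid and that ellipsoid has large volume.

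\begin{lemma}[Pointwise MSE]\label{lem:mse}
$\displaystyle \EE\hat f_t^2=O\Big(\int_B f^2\,d\mu_{t+1}+\frac1{n\sqrt{\det\Sigma_{t+1}}}\Big)$.
\end{lemma}

\subsection{Recursive Kernel Learning as Operator Scaling}\label{sec:scaling}

Define $K=\{v:Hv\in\R g\}$ and $E=(\R g+K)^\perp$.

\begin{lemma}[Flat Directions]\label{lem:geom}
There is $w\perp\Null$ with $Hw=g$, and $K=\Null\oplus\,\R w\subset\N\subset g^\perp$. The space $E$ has dimension $2d-2$, and $H_E$ is invertible. For $v\in K\cap B'$ with $Hv=\tau g$,
\[
\nabla f(v)=g/(1-\tau).
\]
On $K\cap B'$, the Hessian $\nabla^2f(v)$ is a rational function of $v$ with nonvanishing denominator.
\end{lemma}

Gaussians put mass outside the tube, so \eqref{eq:rec} requires an extension of $f$ from $B$ to $\R^D$. \citet[Appendix B.3.1]{kokot} adopt one whose gradient is constant on $\Null$ and satisfies $\|\pi_\N\nabla f(x)\|=O(\|\pi_\T x\|)$, without constructing it. We make an explicit choice. Take $\chi\in C_c^\infty(B')$ equal to $1$ on $B$, and from now on replace $f$ by
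\[
\ell+\chi\,(f-\ell),\qquad \ell(x)=\sin(g^Tx).
\]
This function and its first four derivatives are bounded. It has gradient $g$ on $\Null$ and vanishes on $\N$, so it meets both requirements. On $K\cap B'$ the difference $f-\ell$ vanishes and has gradient parallel to $g$. The product rule therefore gives
\begin{equation}\label{eq:flat}
\nabla f(v)=\gamma(v)u,\qquad \Gamma(v):=[\nabla^2f(v)]_E=q(v)\Pi(v)\qquad\text{for all }v\in K.
\end{equation}
Here $\gamma$ is scalar, $\Pi$ is a matrix polynomial, and $q\in C_c^\infty(K)$ is scalar with $q(0)=1$.

If the $K$ component of $\mu_t$ were independent of the $E$ component and had covariance $\zeta I$, then to leading order $L_{t,E}$ would be $\Phi(\Sigma_{t,E})$, where
\[
\Phi(C)=\EE\big[\Gamma(\sqrt\zeta v)\,C\,\Gamma(\sqrt\zeta v)\big],\qquad v\sim N(0,\pi_K).
\]
This suggests the reference sequence. Let $\kappa=(\beta/r+(1-\beta)/r^2)^{-1/2}$ and $\theta=\kappa^2\beta/r\in(0,1]$. Define positive definite matrices on $E$ by
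\begin{equation}\label{eq:sink}
C_{-1}=C_0=(H_E^2)^{-1/2},\qquad C_{t+1}^{-1}=\Phi\big(\theta C_t+(1-\theta)C_{t-1}\big).
\end{equation}
In the coordinates given by $C_t$, the Hessian becomes $Z_t(v)=C_t^{1/2}\Gamma(\sqrt\zeta v)C_t^{1/2}$, with mean $\bar Z_t=\EE Z_t$. The matrices $C_t$ need not converge. What matters is that $Z_t$ stays nearly constant in $v$ and nearly orthogonal.

\begin{lemma}[Reference Sequence]\label{lem:sink}
For small $\zeta$ and all $t\ge0$,
\[
d_T(C_{t+1},C_t)=O(\sqrt\zeta),\quad \EE Z_t^2=I+O(\sqrt\zeta),\quad \EE\|Z_t-\bar Z_t\|_F^2=O(\sqrt\zeta),\quad \det C_t\asymp1 .
\]
In particular $\bar Z_t^2=I+O(\sqrt\zeta)$. For each such $\zeta$, we also have $d_T(C_t,I)=o(t)$.
\end{lemma}

\subsection{Convergence at the Intrinsic Rate}\label{sec:rate}

\subsubsection{Taylor Expansion}

Write $\xi=su+z+v$ with $z\in E$ and $v\in K$, and set
\[
A_t=\sqrt{h_t}\,uu^T+h_t^{1/4}C_t^{1/2}+\sqrt\zeta\,\pi_K,\qquad f_t(\xi)=\frac{f(A_t\xi)}{\sqrt{h_t}},\qquad F_t(\xi)=\gamma(\sqrt\zeta v)\,s+\tfrac12z^TZ_t(v)z .
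\]
Our small parameters are
\[
\epsilon=\zeta^{1/4}+(\alpha/\zeta)^{1/2},\qquad \epsilon_t=\epsilon\,r^{t/5}.
\]
We read the original hypothesis that $\alpha$ and $\zeta$ are sufficiently small as saying that $\epsilon$ is small: the cap is small, and the initial covariance lies well below it.

\begin{lemma}[Rescaled Taylor Expansion]\label{lem:taylor}
For small $\epsilon$, we have $\|A_t\pi_{K^\perp}\|=O(\epsilon_t\sqrt\zeta)$ and
\[
\nabla f_t=\nabla F_t+O^*(\epsilon_t),\qquad \nabla F_t=g+\bar Z_tz+O^*(\epsilon).
\]
\end{lemma}

\subsubsection{Noisy Manifold}

The comparison with the reference sequence takes the following form.

\begin{proposition}[Tracking]\label{prop:track}
For small $\epsilon$ and all $t\ge2$,
\[
\Sigma_t\asymp A_t^2=h_t\,uu^T+\sqrt{h_t}\,C_t+\zeta\,\pi_K .
\]
\end{proposition}

The main result follows from it directly.

\begin{theorem}[Intrinsic Learning Rate]\label{thm:main}
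Assume the SNMH with $\rank H=2d\le D$. Let $\Sigma_t$ follow \eqref{eq:rec} with $0<r<1$ and $0<\beta\le1$. If $\zeta$ and $\alpha/\zeta$ are small enough, then as $t\to\infty$:
\begin{enumerate}\itemsep0em
\item[(a)] $g^T\Sigma_tg=\Theta(h_t)$;
\item[(b)] $v^T\Sigma_tv=\Theta(1)$ whenever $\pi_Kv\ne0$, and in particular for nonzero $v\in\Null$;
\item[(c)] $\eta^T\Sigma_t\eta=h_t^{1/2+o(1)}$ for nonzero $\eta\in E$, and $\det\Sigma_{t,E}=\Theta\big(h_t^{(\dim E)/2}\big)$;
\item[(d)] $\displaystyle\EE\int(\hat f_t-f)^2\,d\mu_t=O\big(h_t+n^{-1}h_t^{-d/2}\big)$.
\end{enumerate}
The error in (d) is $O(n^{-4/(2d+5)})$ at $t_n=\big\lceil\frac{2\log n}{(2d+5)\log(1/r)}\big\rceil$, and $O(n^{-2/(d+2)})$ at $t_n=\big\lceil\frac{\log n}{(d+2)\log(1/r)}\big\rceil$.
\end{theorem}

The conclusions depart from the printed ones in three places. The next three examples show that each change is needed.

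\begin{example}[A Direction That Does Not Contract]\label{ex:w}
The vector $w$ lies in $\Null^\perp\cap\,g^\perp$, so (b) contradicts (C). When $D=2d$, assertions (A) and (C) contradict each other for every extension of $f$ with bounded derivatives. Indeed, they give $\|\Sigma_t\|=O(\sqrt{h_t})$. Since $\partial_wf(x)=g^Tx+O(\|x\|^2)$, they then give $w^TL_tw=O(h_t)$. By \eqref{eq:cap}, $w^T\Sigma_t^{-1}w=O(1)$, so Cauchy--Schwarz bounds $w^T\Sigma_tw$ away from zero. \citet{kokot} themselves remark that no normal direction contracts when $d=1$.
\end{example}

\begin{example}[Drift]\label{ex:drift}
Even on $E$, the order $\Theta(\sqrt{h_t})$ can fail. Let $\M\subset\R^4$ be the product of two copies of a plane curve given near $0$ by $a\mapsto(a,a^2/2+a^3/3)$. Let $f=a_1+a_2$ be the sum of the parameters of the nearest point. Then $\rank H=4$, but for the tangent direction $\eta\perp g$ the variance $\eta^T\Sigma_t\eta$ is not $\Theta(\sqrt{h_t})$. The computation is in Appendix \ref{app:drift}.
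\end{example}

\begin{example}[Stopping Time]
The printed stopping time $\frac{4\log n}{(2d+5)\log(1/r)}$ gives $h_{t_n}\asymp n^{-8/(2d+5)}$. The bias--variance balance in the original proof calls for $n^{-4/(2d+5)}$, which is our first choice of $t_n$. With the printed value and $d=1$, both $\EE k_{t_n}(X)$ and $\EE k_{t_n}(X)^2$ have order $n^{-4/7}$. By Chebyshev's inequality, the label noise alone then contributes an error of order at least $\sigma^2n^{-3/7}$, which exceeds the claimed $n^{-4/7}$.
\end{example}

\begin{example}[Full Rank Hessian]\label{ex:full}
Drop the SNMH. Suppose that $f$ and its first four derivatives are bounded, that $H$ is invertible, and that $g^TH^{-1}g\ne0$. Take $K=\{0\}$ and $E=g^\perp$. Then \eqref{eq:flat} holds, $H_E$ is invertible and $\Null\subset K$, which is all that Proposition \ref{prop:track} uses. Now $C_t=C_0$ for all $t$, so $\Sigma_t\asymp h_tuu^T+\sqrt{h_t}\,\pi_E$ and the rate is $n^{-4/(D+5)}$. These are the scaling and rate in Theorem 2 of \citet{kokot}. If $g^TH^{-1}g=0$, that scaling fails by the argument of Example \ref{ex:w}.
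\end{example}

\section{Discussion and Future Work}

The kernel stays wide along every direction in which the level set of $f$ is flat, even if the length of the gradient changes there. Counting the one such direction outside $\Null$ lowers the effective dimension from $d+\frac12$ to $d$. Individual axes of the kernel may drift, but the error depends only on its volume and on the size of $f$ over it, and both are stable.

Like the original theorem, ours concerns exact EGOPs and a chosen extension of $f$. The proof covers every $C^4$ extension with bounded derivatives that satisfies \eqref{eq:flat}, and we claim nothing about others. Our constants depend on $D$, so we do not answer the concern of \citet{wu26} that they may grow exponentially. A natural next step is to carry the induction over to EGOPs estimated from the sample.

\begin{thebibliography}{99}\small\itemsep0em
\bibitem[Dajczer and Gromoll(1985)]{dg} M. Dajczer and D. Gromoll. Gauss parametrizations and rigidity aspects of submanifolds. \emph{J. Differential Geom.} 22:1--12, 1985.
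\bibitem[Ekeland(1974)]{ekeland} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47:324--353, 1974.
\bibitem[Garg et~al.(2020)]{ggow} A. Garg, L. Gurvits, R. Oliveira and A. Wigderson. Operator scaling: theory and applications. \emph{Found. Comput. Math.} 20:223--290, 2020. arXiv:1511.03730.
\bibitem[Gurvits(2004)]{gurvits} L. Gurvits. Classical complexity and quantum entanglement. \emph{J. Comput. System Sci.} 69:448--484, 2004.
\bibitem[Gy\"orfi et~al.(2002)]{gkkw} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem[Hristache et~al.(2001)]{hristache} M. Hristache, A. Juditsky, J. Polzehl and V. Spokoiny. Structure adaptive approach for dimension reduction. \emph{Ann. Statist.} 29:1537--1566, 2001.
\bibitem[Kokot et~al.(2026)]{kokot} A. Kokot, A. Hemmady, V. Thiyageswaran and M. Meila. Local EGOP for continuous index learning. arXiv:2601.07061, 2026.
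\bibitem[Linial et~al.(2000)]{lsw} N. Linial, A. Samorodnitsky and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. \emph{Combinatorica} 20:545--568, 2000.
\bibitem[Radhakrishnan et~al.(2024)]{rfm} A. Radhakrishnan, D. Beaglehole, P. Pandit and M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. \emph{Science} 383:1461--1467, 2024.
\bibitem[Takeda et~al.(2007)]{takeda} H. Takeda, S. Farsiu and P. Milanfar. Kernel regression for image processing and reconstruction. \emph{IEEE Trans. Image Process.} 16:349--366, 2007.
\bibitem[Thompson(1963)]{thompson} A. C. Thompson. On certain contraction mappings in a partially ordered vector space. \emph{Proc. Amer. Math. Soc.} 14:438--443, 1963.
\bibitem[Wu and Maggioni(2024)]{wu24} Y. Wu and M. Maggioni. Conditional regression for the nonlinear single-variable model. arXiv:2411.09686, 2024.
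\bibitem[Wu and Maggioni(2026)]{wu26} Y. Wu and M. Maggioni. The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Bias and Variance Control}

\begin{proof}[Proof of Lemma \ref{lem:mse}]
By \eqref{eq:cap}, $k_t(x)\asymp\exp(-x^T\Sigma_{t+1}^{-1}x/2)$ on $B$. The feature density is bounded, and it is bounded below on a ball about $0$. That ball has $\mu_{t+1}$-mass bounded below, because $\Sigma_{t+1}\preceq\zeta I$. Hence
\[
\nu:=\EE k_t(X)\asymp\sqrt{\det\Sigma_{t+1}},\qquad \EE[k_t(X)f(X)^2]=O\Big(\nu\int_Bf^2\,d\mu_{t+1}\Big).
\]
Let $W=\sum_ik_t(X_i)$. Since $0\le k_t\le1$, Chebyshev's inequality gives $\mathbb P(W<n\nu/2)\le4/(n\nu)$. Given the features, the second moment of $\hat f_t$ is always $O(1)$. When $W>0$, Jensen's inequality also bounds it by $(\sum_ik_t(X_i)f(X_i)^2+\sigma^2)/W$. Use the first bound when $W<n\nu/2$ and the second otherwise.
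\end{proof}

\subsection{Geometry}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
Since $f$ vanishes on $\N\cap B'$, we have $g\in\T$ and $H\N\subset\T$. As $2d=\rank H\le\dim H\N+d$, in fact $H\N=\T$. Thus $\ker H\cap\N$ has dimension $D-2d$ and is all of $\Null$, and $g=Hw$ for some $w\in\N$ orthogonal to $\Null$. This identifies $K$ and gives $\dim E=2d-2$. For $z\in E$ we have $Hz\perp K$, since $HK=\R g$. So $H_Ez=0$ forces $Hz\in\R g$, that is, $z\in K\cap E=\{0\}$.

Choose a local parametrization $\psi$ of $\M$ by $\T$ with $\psi(0)=\pi(0)$. Choose linear isomorphisms $U(a)$ from $\N$ to the normal space at $\psi(a)$, smooth in $a$, with $U(0)=I$. For $a\in\T$ and $y\in\N$, set
\[
\Psi(a+y)=\psi(a)+U(a)(y-\pi(0)).
\]
Then $\Psi(y)=y$. By the tubular neighborhood theorem, $J_y=D\Psi(y)$ is invertible for $y\in\N\cap B'$, and near these points $\varphi=f\circ\Psi$ depends only on $a$. The chain rule gives
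\[
J_y^T\nabla f(y)=J_0^Tg,\qquad J_y^T\nabla^2f(y)J_y=\nabla^2\varphi(0)-\sum_j\partial_jf(y)\nabla^2\Psi_j(y).
\]
Both $J_y$ and $\nabla^2\Psi_j(y)$ are affine in $y$. By Cramer's rule, $\nabla^2f(y)$ is a polynomial divided by $(\det J_y)^3$. Differentiating the first identity at $0$ in the direction $y$ gives $(J_y-J_0)^Tg+J_0^THy=0$. If $Hy=\tau g$, this reads
\[
J_y^Tg=(1-\tau)J_0^Tg=(1-\tau)J_y^T\nabla f(y),
\]
so $g=(1-\tau)\nabla f(y)$.
\end{proof}

\subsection{Matrix Recurrence}

When $d=1$ we have $E=\{0\}$, and all statements about the $E$ block are vacuous.

\begin{proof}[Proof of Lemma \ref{lem:sink}]
Let $m=\dim E$. The function $\Gamma$ is bounded and Lipschitz with $\Gamma(0)=H_E$. Hence $\Phi(C_0)=C_0^{-1}+O(\sqrt\zeta)$ and $\bar\Gamma:=\EE\Gamma(\sqrt\zeta v)=H_E+O(\sqrt\zeta)$.

\emph{Steps are short.} We have $d_T(C_0,C_{-1})=0$ and $d_T(C_1,C_0)=O(\sqrt\zeta)$. For $t\ge1$, comparing \eqref{eq:sink} at consecutive times gives
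\[
d_T(C_{t+1},C_t)\le\max\{d_T(C_t,C_{t-1}),\,d_T(C_{t-1},C_{t-2})\}.
\]
So every step has length $O(\sqrt\zeta)$. It follows that $\Phi(C_t)$ is within $O(\sqrt\zeta)$ of $C_{t+1}^{-1}$, and so of $C_t^{-1}$. Therefore $\EE Z_t^2=C_t^{1/2}\Phi(C_t)C_t^{1/2}=I+O(\sqrt\zeta)$.

\emph{Volume is preserved.} Work in an orthonormal basis in which $U=C_t^{-1/2}C_0C_t^{-1/2}$ is diagonal. The symmetric matrix $b_{ij}=\EE(Z_t)_{ij}^2$ has row sums $(\EE Z_t^2)_{ii}$, which lie within $\delta=O(\sqrt\zeta)$ of $1$. As long as its support contains a permutation, subtract the largest multiple of that permutation matrix which leaves it nonnegative. Each subtraction creates a zero, so the process stops. Let $\omega$ be the sum of the multiples removed.

The remainder has row and column sums within $\delta$ of $1-\omega$. Its support contains no permutation, so by Hall's theorem some $k$ rows are supported in $k-1$ columns. Thus $k(1-\omega-\delta)\le(k-1)(1-\omega+\delta)$, and $\omega\ge1-2m\delta$. Applying AM--GM to each removed permutation,
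\[
\omega m(\det U)^{2/m}\le\sum_{i,j}b_{ij}U_{ii}U_{jj}=\tr\big(C_0\Phi(C_0)\big)=m+O(\sqrt\zeta).
\]
Hence $|\det\bar Z_t|=|\det(C_0\bar\Gamma)|/\det U\ge1-O(\sqrt\zeta)$. By AM--GM again,
\begin{equation}\label{eq:amgm}
m-O(\sqrt\zeta)\le m|\det\bar Z_t|^{2/m}\le\|\bar Z_t\|_F^2\le\EE\|Z_t\|_F^2=m+O(\sqrt\zeta).
\end{equation}
This gives $\det C_t\asymp1$. It also bounds the gap in the last inequality, which is $\EE\|Z_t-\bar Z_t\|_F^2$.

\emph{Drift is sublinear.} This part is used only for Theorem \ref{thm:main}(c). As in \eqref{eq:amgm}, every $C\succ0$ satisfies $\tr(C\Phi(C))\ge m|\det(C\bar\Gamma)|^{2/m}$. So $\frac12\tr(C\Phi(C))-\log\det C$ is bounded below. For $0<\tau<\frac12$, its sum with $\tau d_T(C,I)$ therefore has a minimizer $C$. Varying along $C^{1/2}e^{sQ}C^{1/2}$, with $Q$ symmetric, gives $\|C^{1/2}\Phi(C)C^{1/2}-I\|\le\tau$. Then \eqref{eq:sink} yields
\[
d_T(C_{t+1},C)\le\max\{d_T(C_t,C),\,d_T(C_{t-1},C)\}+2\tau .
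\]
Thus $\limsup_t d_T(C_t,I)/t\le2\tau$, and $\tau$ is arbitrary.
\end{proof}

\subsection{Taylor Expansion}

\begin{proof}[Proof of Lemma \ref{lem:taylor}]
Let $a=\sqrt{h_t}$ and $b=\|A_t\pi_{K^\perp}\|\ge a$. For small $\zeta$, Lemma \ref{lem:sink} gives $\|C_t\|\le\|C_0\|r^{-t/5}$. Hence $b=O(\sqrt\alpha\,r^{2t/5})=O(\epsilon_t\sqrt\zeta)$.

Put $F(su+z+v)=\gamma(v)s+\frac12z^T\Gamma(v)z$, so that $F_t(\xi)=F(A_t\xi)/a$. Expand $\nabla f$ about $v$ in the variable $y=su+z$, and use \eqref{eq:flat}. Uniformly in $v$, the components of $\nabla(f-F)$ along $u$, $E$ and $K$ are
\[
O(\|y\|),\qquad O(|s|+\|y\|^2),\qquad O(|s|\,\|y\|+\|y\|^3).
\]
At the point $A_t\xi$ we have $|s|\le a\|\xi\|$ and $\|y\|\le b\|\xi\|$. Rescaling multiplies the three components by at most $1$, $b/a$ and $1/a$. Therefore
\[
\nabla(f_t-F_t)=O^*(b+b^3/a)=O^*(\sqrt\alpha\,r^{t/5})=O^*(\epsilon_t).
\]

For the last claim, \eqref{eq:flat} gives $Z_t=q(\sqrt\zeta v)\Pi_t$, where $\Pi_t$ is a polynomial in $v$ of degree at most $\deg\Pi$. Write
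\[
Z_t-\bar Z_t=q(\sqrt\zeta v)(\Pi_t-\bar Z_t)+\big(q(\sqrt\zeta v)-1\big)\bar Z_t .
\]
On the unit ball of $K$ we have $q(\sqrt\zeta v)=1+O(\sqrt\zeta)$, so by Lemma \ref{lem:sink} the $L^2$ norm of $\Pi_t-\bar Z_t$ there is $O(\zeta^{1/4})$. All norms on polynomials of bounded degree are equivalent, so its coefficients are $O(\epsilon)$. The same identity now shows that $Z_t-\bar Z_t$ and its gradient are $O^*(\epsilon)$. So are $\gamma(\sqrt\zeta v)-\|g\|$ and its gradient. Differentiating $F_t$ finishes the proof.
\end{proof}

\subsection{Noisy Manifold}

\begin{proof}[Proof of Proposition \ref{prop:track}]
Put $S_t=A_t^{-1}\Sigma_tA_t^{-1}$ and $G_t=A_tL_tA_t/h_t$. We must show that $S_t\asymp I$. Let $\EE_S$ denote expectation over $\xi\sim N(0,S)$, so that $G_t=\EE_{S_t}[\nabla f_t\nabla f_t^T]$. Define $\mathcal G_t(S)=\EE_S[\nabla F_t\nabla F_t^T]$. Whenever $S_t=O(1)$, Lemma \ref{lem:taylor} gives
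\begin{equation}\label{eq:avg}
G_t=\mathcal G_t(S_t)+O(\epsilon_t),\qquad \mathcal G_t(S)=gg^T+\bar Z_tS_E\bar Z_t+\EE_SR_t,
\end{equation}
where $R_t=O^*(\epsilon)$ does not depend on $S$.

Let $\rho_t=\sqrt\epsilon\,r^{t/5}$ and $\lambda_t=\lambda+\sum_{j=1}^t\sqrt{\rho_j}$, with a constant $\lambda$ to be fixed in the base case. For small $\epsilon$ we have $\lambda_t\le\lambda+1$. We prove by induction on $t\ge1$ that
\begin{equation}\label{eq:ind}
\|\pi_EG_t\pi_{E^\perp}\|\le\rho_t,\qquad \|G_{t,E^\perp}-gg^T\|\le\sqrt\epsilon,\qquad d_T\big(L_{t,E},\,\kappa\sqrt{h_t}\,\Phi(C_t)\big)\le\lambda_t .
\end{equation}
By congruence, the last distance equals $d_T(G_{t,E},\kappa\,\EE Z_t^2)$. We obtain $S_t\asymp I$ in the course of each step $t\ge2$.

\emph{Base case.} Let $V=(\R g+\Null)^\perp$ and $A=\alpha uu^T+\sqrt\alpha\,\pi_V+\sqrt\zeta\,\pi_{\Null}$. Taylor's theorem gives $A\nabla f(\sqrt\alpha\,\xi)/\alpha=g+\pi_VH\xi+O^*(\epsilon)$. Since $H$ is injective on $V$, \eqref{eq:cap} yields
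\[
A\Sigma_1^{-1}A\asymp AL_0A/\alpha^2+A^2/\zeta=gg^T+(H^2)_V+\pi_{\Null}+O(\epsilon)\asymp I .
\]
So $\Sigma_1\asymp A^2$, which gives $S_1=O(1)$ and $S_{1,E}\asymp I$. Now \eqref{eq:avg} proves the first two bounds in \eqref{eq:ind} and shows that $L_{1,E}\asymp\alpha I$. Fix $\lambda$, independent of $\alpha$ and $\zeta$, that exceeds the distances from $L_{1,E}$ to both $\kappa\sqrt{h_1}\,\Phi(C_1)$ and $\kappa^{-1}\sqrt{h_2}\,C_2^{-1}$.

Now let $t\ge2$, and assume \eqref{eq:ind} at all earlier times. Constants below may depend on $\lambda$.

\emph{Momentum.} Let $G=A_tM_{t-1}A_t/h_t$. For $j\in\{t-1,t-2\}$, the matrix $\sqrt{h_j/h_t}\,A_tA_j^{-1}$ is block diagonal, fixes $u$, and is bounded by Lemma \ref{lem:sink}. Also, \eqref{eq:sink} says that
\[
\beta\kappa\sqrt{h_{t-1}}\,\Phi(C_{t-1})+(1-\beta)\kappa\sqrt{h_{t-2}}\,\Phi(C_{t-2})=\kappa^{-1}\sqrt{h_t}\,C_t^{-1}.
\]
The inductive hypothesis, together with the choice of $\lambda$ when $t=2$, therefore gives
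\[
\pi_EG\pi_{E^\perp}=O(\rho_t),\qquad G_{E^\perp}=gg^T+O(\sqrt\epsilon),\qquad d_T(G_E,\kappa^{-1}I)\le\lambda_{t-1}.
\]

\emph{Inversion.} Recall that $\|A_t\pi_{K^\perp}\|=O(\epsilon_t\sqrt\zeta)$. By \eqref{eq:cap},
\[
S_t^{-1}\asymp G+A_t^2/\zeta=gg^T+G_E+\pi_K+O(\sqrt\epsilon)\asymp I,
\]
as required. The first part of \eqref{eq:cap} also gives $\pi_ES_t^{-1}=\pi_EG+O(\epsilon_t)=G_E+O(\rho_t)$. Multiplying by $G_E^{-1}$ on the left and $S_t$ on the right,
\begin{equation}\label{eq:row}
\pi_ES_t=G_E^{-1}+O(\rho_t).
\end{equation}
Since $G_K\preceq I$, the quadratic form $M_{t-1}/h_t$ is at most $1/\zeta$ on unit vectors of $K$. By the min--max principle, at least $\dim K$ eigenvalues of $\Sigma_t$ equal $\zeta$, so $\tr\Sigma_t\ge\zeta\dim K$. The matrix $\pi_K-S_{t,K}$ is positive semidefinite because of the cap, and hence
\begin{equation}\label{eq:pin}
\|\pi_K-S_{t,K}\|\le\tr(\pi_K-S_{t,K})\le\zeta^{-1}\tr\Sigma_{t,K^\perp}=O(\epsilon_t^2).
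\end{equation}

\emph{Averaging.} The second bound in \eqref{eq:ind} now follows from \eqref{eq:avg}. For the other two, form $S^\circ$ from $S_t$ by erasing the blocks between $E$ and $E^\perp$ and resetting the $K$ block to the identity. By \eqref{eq:row} and \eqref{eq:pin}, $S^\circ=S_t+O(\rho_t)$. Differentiating the Gaussian density shows that $S\mapsto\EE_SR_t$ is $O(\epsilon)$-Lipschitz on matrices $S\asymp I$. Since $S^\circ_E=S_{t,E}$ and $\epsilon\rho_t\le\epsilon_t$, \eqref{eq:avg} gives
\[
G_t=\mathcal G_t(S^\circ)+O(\epsilon_t).
\]
Under $N(0,S^\circ)$, the variable $z$ is independent of $(s,v)$, and $v$ is standard normal. As $F_t$ is even in $z$, the matrix $\mathcal G_t(S^\circ)$ has no block between $E$ and $E^\perp$. Thus $\pi_EG_t\pi_{E^\perp}=O(\epsilon_t)=O(\sqrt\epsilon\,\rho_t)$, which gives the first bound. On $E$, by \eqref{eq:row},
\[
G_{t,E}=\EE[Z_tS_{t,E}Z_t]+O(\epsilon_t)=\EE[Z_tG_E^{-1}Z_t]+O(\rho_t).
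\]
The main term is within distance $\lambda_{t-1}$ of $\kappa\,\EE Z_t^2\asymp I$. Hence $d_T(G_{t,E},\kappa\,\EE Z_t^2)\le\lambda_{t-1}+O(\rho_t)\le\lambda_t$. No smallness condition on $\epsilon$ depended on $t$, so the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:track} and Lemma \ref{lem:sink} give (a), (b) and (c). They also give $\det\Sigma_t\asymp h_t\cdot h_t^{(2d-2)/2}=h_t^d$. Since $f_t(0)=0$ and $\nabla f_t=O^*(1)$,
\[
\int f^2\,d\mu_t=h_t\,\EE_{S_t}f_t^2=O(h_t).
\]
Now (d) follows from $(\hat f_t-f)^2\le2\hat f_t^2+2f^2$ and Lemma \ref{lem:mse}. The first choice of $t_n$ gives $h_{t_n}\asymp n^{-4/(2d+5)}$ and $n^{-1}h_{t_n}^{-d/2}\asymp n^{-5/(2d+5)}$. The second makes both terms of order $n^{-2/(d+2)}$.
\end{proof}

\section{Details for Example \ref{ex:drift}}\label{app:drift}

The nearest point of the curve to $(x,y)$ has parameter $a$ solving $x=(1-y)a-ya^2+O(a^3)$. Hence
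\[
a=\frac{x}{1-y}+\frac{yx^2}{(1-y)^3}+O(x^3).
\]
In coordinates $(x_1,x_2,y_1,y_2)$ we get $g=(1,1,0,0)$. The Hessian exchanges the $x_i$ and $y_i$ axes, so $w=(0,0,1,1)$. In the basis $\eta=(1,-1,0,0)/\sqrt2$, $\eta'=(0,0,1,-1)/\sqrt2$ of $E$,
\[
\Gamma(yw)=\varrho\begin{pmatrix}\phi&1\\1&0\end{pmatrix},\qquad \varrho=\frac{\chi(yw)}{(1-y)^2},\qquad \phi=\frac{2y}{1-y}.
\]
With $yw\sim N(0,\zeta\pi_K)$, put $\omega=\EE\varrho^2$ and $\delta=\min_\tau\EE[\varrho^2(\phi+\tau)^2]$. Then $\delta>0$, because $\phi$ is not constant near $0$. The function $s(C)=1/(C^{-1})_{22}=\min_\tau\,(\tau,1)\,C\,(\tau,1)^T$ is concave in $C$. Completing the square gives
\[
s\big(\Phi(C)^{-1}\big)=\frac1{\omega C_{11}},\qquad \frac1{(\Phi(C)^{-1})_{11}}=\min_\tau\,(1,\tau)\,\Phi(C)\,(1,\tau)^T=\omega\,s(C)+\delta\,C_{11}.
\]
Let $c_t=(C_t)_{11}$. These identities, concavity and \eqref{eq:sink} yield
\[
\frac1{c_{t+1}}\ge\frac1{\max\{c_{t-1},c_{t-2},c_{t-3}\}}+\delta\min\{c_t,c_{t-1}\}.
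\]
If $c_t=\Theta(1)$, taking lower limits gives $1/\limsup c_t\ge1/\limsup c_t+\delta\inf c_t$, which is impossible. By Proposition \ref{prop:track}, $\eta^T\Sigma_t\eta\asymp\sqrt{h_t}\,c_t$, so this variance is not $\Theta(\sqrt{h_t})$.

\end{document}
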